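# The Critical Filter Length for Asymptotically Efficient Variable Step-Size LMS with Independent Gaussian Regressors Is Four

Claude

*Autonomous unpublished manuscript*

**Abstract** — This work determines when a variable step-size can make the least-mean-squares (LMS) algorithm asymptotically as accurate as recursive least squares (RLS). The regressors and the noise are real, Gaussian and independent over time, with known statistics. The step-size may be any function of the past data and the current error, and may be randomized. The LMS estimate can be made asymptotically equivalent to RLS if and only if the filter has at most four taps or the input is white. Equivalence holds in probability when the run length is unknown and in mean square when it is known. If the step-size may also use the true system, the least mean-square deviation at a known time $n$ has order $n^{-2}$ for three taps, $1/(n\log n)$ for four taps and $1/n$ for longer filters. Finally, giving one tap its own step-size restores equivalence to RLS at every filter length, for almost every input covariance.

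***Index Terms*** — Variable step-size, least-mean-squares, recursive least squares, asymptotic efficiency

## I. Introduction

A fixed step-size forces the LMS algorithm to trade speed against accuracy. Variable step-size (VSS) strategies ease this trade-off by using the error [2], [3], by approximating a step-size that depends on the unknown system [4], or by giving the taps separate step-sizes [5]. Bin Saeed [1] proposed a single analysis for present and future VSS strategies. It treats the step-size as independent of the other signals, so that only its first two moments matter. Behind that program lies a basic question: how accurate can LMS be made through its step-size alone? In particular, can it reach the Cramér–Rao bound, as RLS does?

A gain proportional to $1/n$ reaches this bound only for white input [6]. Classical efficient schemes use an adaptive gain in one dimension [7], and a matrix gain [8] or averaging [9] in several dimensions. Predetermined scalar schedules are studied in [10], [11], where the bounds carry factors that depend on the input spectrum. Adaptive scalar rules with a Lipschitz-type regularity are analyzed in [12] as the dimension grows. These results do not decide what arbitrary feedback can achieve at a given filter length.

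This work answers the question for independent Gaussian data and for all rules that see the past and the current error. No independence between step-size and weight error is assumed. For colored real input, the answer is positive up to four taps and negative from five taps on.

The proofs borrow several general ideas. Radial test functions for random walks go back to Lamperti [13] and are used for adaptively chosen steps in [14]. Time-dependent test functions for controlled martingales appear in [15]. The transfer between nearby systems is Le Cam's contiguity argument [16], and the design with two step-sizes uses Kalman's rank condition [17].

Section II gives the model and the problem statement. Section III states and proves the theorems. Section IV discusses them, and Section V concludes.

## II. System Model

An unknown vector $w_o\in\mathbb R^M$ is observed through

$$d(i)=u(i)w_o+v(i),\qquad i=0,1,\dots$$

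The row regressors $u(i)\sim\mathcal N(0,R)$ and the noise samples $v(i)\sim\mathcal N(0,\sigma^2)$ are all independent. Here $\sigma>0$, and $R$ is positive definite with smallest eigenvalue $\lambda$. The input is *white* if $R=\lambda I$ and *colored* otherwise. From a fixed $w(0)$, the VSS LMS algorithm computes

$$w(i+1)=w(i)+\mu(i)e(i)u^T(i),\qquad e(i)=d(i)-u(i)w(i).\tag{1}$$

A rule is *realizable* if $\mu(i)$ is a real measurable function of the samples before time $i$, the error $e(i)$, and independent random numbers. An *oracle* rule may also use $w_o$. All rules may use $R$ and $\sigma^2$. They may depend on the final time $n$ unless they are called *horizon-free*.

The five strategies in [1] are realizable. So is every error nonlinearity $f$, through $\mu(i)=f(e(i))/e(i)$.

Write $\|x\|_R^2=x^TRx$. The mean-square deviation is $\mathrm{MSD}(n)=\mathrm E\|w_o-w(n)\|^2$, and the excess mean-square error is $\mathrm{EMSE}(n)=\mathrm E\|w_o-w(n)\|_R^2$. The benchmark is the RLS estimate

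$$\hat w(n)=S^{-1}(n)\sum_{i<n}u^T(i)d(i),\qquad S(n)=\sigma^2I+\sum_{i<n}u^T(i)u(i).$$

Given the regressors, $\hat w-w_o$ is Gaussian with mean $-\sigma^2S^{-1}w_o$ and covariance at most $\sigma^2S^{-1}$. Also $S\succeq\sigma^2I$, and any fixed deviation of $S(n)/n$ from $R$ has exponentially small probability. These facts give the standard expansion

$$\hat w(n)-w_o=\frac1nR^{-1}\sum_{i<n}u^T(i)v(i)+\varrho_n,\qquad n\,\mathrm E\|\varrho_n\|^2\to0.\tag{2}$$

Thus RLS attains the Cramér–Rao covariance $\sigma^2R^{-1}/n$ asymptotically, with EMSE asymptotic to $M\sigma^2/n$.

A rule is called *efficient* if $\sqrt n\,(w(n)-\hat w(n))\to0$ in probability for every $w_o$. The problem is to decide when an efficient rule exists.

## III. Proposed Analysis

**Theorem 1 (one step-size).**

*(a) Let $M\le4$, or let the input be white. Then some horizon-free realizable rule is efficient. There are also realizable rules, one for each final time $n$, such that for every $w_o$*

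$$n\,\mathrm E\|w(n)-\hat w(n)\|^2\to0,\qquad n\,\mathrm{EMSE}(n)\to M\sigma^2 .$$

*These rules do not use the current error. Their step-sizes can be kept in $[0,\bar\mu]$ for any given $\bar\mu>0$.*

*(b) Let $M\ge5$ and let the input be colored. There are $\alpha,c,C>0$, depending only on $R$ and $\sigma^2$, such that for every $w_o$, every sequence of oracle rules and every $\varepsilon>0$,*

$$\limsup_{n\to\infty}\mathrm P\big(n\|w(n)-\hat w(n)\|^2\le\varepsilon\big)\le C\varepsilon^\alpha .\tag{3}$$

*Hence no rule is efficient. If $w_o\sim\mathcal N(0,I)$ and the rules are realizable, the EMSE averaged over $w_o$ satisfies $\liminf_n n\,\mathrm{EMSE}(n)\ge M\sigma^2+c$.*

**Theorem 2 (oracle step-size).** *Let $w(0)\ne w_o$. As $n\to\infty$, the infimum of $\mathrm{MSD}(n)$ over oracle rules is $O(n^{-k})$ for every $k$ if $M\le2$. It has exact order $n^{-2}$ if $M=3$, $1/(n\log n)$ if $M=4$, and $1/n$ if $M\ge5$.*

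**Theorem 3 (two step-sizes).** *Let $M\ge2$, and replace $\mu(i)$ in (1) by $\mathrm{diag}(\mu_1(i),\mu_2(i),\dots,\mu_2(i))$. Write*

$$R=\begin{pmatrix}R_{11}&p^T\\p&A\end{pmatrix},$$

*and suppose that $p,Ap,\dots,A^{M-2}p$ are linearly independent. Then the conclusions of Theorem 1(a) hold. The condition is satisfied by Lebesgue-almost every $R$.*

The weight-error vector is $x(i)=w_o-w(i)$. Put $y=R^{-1/2}x$ and $g=R^{-1/2}u^T\sim\mathcal N(0,I)$. With a prime marking the next time instant, (1) becomes

$$y'=y-\mu e g,\qquad e=g^TRy+v.\tag{4}$$

One-step expectations are conditional on the past. The positive constants $c,C$ may change from line to line and never depend on time or on the current state. The symbol $\nabla^2$ denotes the Laplacian. The symbols $O_P$ and $o_P$ denote orders in probability.

### A. Mean-Square Analysis

Let $V=1+\|x\|_R^4$.

**Lemma 1.** *Let $\bar\mu$ be small enough. Let the step-sizes form a diagonal matrix $D$, determined by the past, with entries in $[0,\bar\mu]$. Then*

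$$\mathrm EV'\le(1+C\|D\|^2)V\le(1+\lambda\bar\mu)V,\tag{5}$$

$$\mathrm EV'\le(1-3\lambda\bar\mu)V+4\lambda\bar\mu\qquad\text{if }D=\bar\mu I,\tag{6}$$

$$\mathrm E\|x'\|^2\le(1-\lambda\mu)\|x\|^2+C\mu^2\qquad\text{if }D=\mu I.\tag{7}$$

*Inequality (7) also holds for $y$.*

*Proof.* The increment $-Du^Te$ has mean $-DRx$. For $k\le4$ its $k$th absolute moment is at most $C\|D\|^k(1+\|x\|)^k$. Expanding $V'$ gives

$$\mathrm EV'\le V-4\|x\|_R^2\,x^TRDRx+C\|D\|^2V .$$

This implies (5) and (6). Expanding $\|x'\|^2$ or $\|y'\|^2$ gives (7). ∎

Such a $\bar\mu$ is fixed from now on, and it may be taken as small as desired. By (7) and induction, for large $i_0$,

$$\mu(i)=\frac{2}{\lambda(i+i_0)}\quad\text{gives}\quad\mathrm{MSD}(n)\le \frac{C(1+\|x(0)\|^2)}{n}.\tag{8}$$

The next lemma shows that a short data record cannot distinguish nearby systems.

**Lemma 2.** *Let $\chi=\|w_o-\bar w\|_R^2/\sigma^2\le1/4$. For any function $X\ge0$ of $m$ samples,*

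$$\mathrm E_{w_o}X\le\exp(m\chi)\,(\mathrm E_{\bar w}X^2)^{1/2},$$

*where the subscript names the system that generates the samples.*

*Proof.* Under $\bar w$, the likelihood ratio of one sample has second moment

$$\mathrm E\exp\big((u(w_o-\bar w))^2/\sigma^2\big)=(1-2\chi)^{-1/2}\le\exp(2\chi).$$

Apply the Cauchy–Schwarz inequality. ∎

### B. Step-Size Design for Short Filters

A *steering rule* chooses its step-sizes at time $i$ in $[0,\bar\mu]$ as functions of $x(0),\dots,x(i)$. A positive nonincreasing sequence $\rho(m)$ is *attainable* if both of the following hold.

1. There is $K_0\ge1$ with $\rho(m)\le K_0\rho(2m)$ for all $m$.
2. For all $B,\delta>0$ there is $K$ such that, for all large $m$, some steering rule gives $\mathrm P(\|x(m)\|>K\rho(m))\le\delta$ whenever $\|x(0)\|\le B$.

Write $r=\|y\|$ and $\ell(r)=\log(8+1/r)\ge2$.

**Table I.** Test functions, step-size shapes and rates. The exponent $\nu>0$ is arbitrary.

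| Length | $H(r)$ | $s(r)$ | $\rho(m)$ |
|---|---|---|---|
| $M\le2$ | $r^{-\nu}$ | $r$ | $m^{-1/\nu}$ |
| $M=3$ | $(1+\exp(-r^{1/3}))/r$ | $r^{4/3}$ | $m^{-1}$ |
| $M=4$ | $1/(r^2\ell(r))$ | $r^2\ell(r)$ | $(m\log(m+1))^{-1/2}$ |

**Lemma 3.** *The rates in Table I are attainable with one step-size.*

*Proof.* Each $H$ satisfies $-r\,dH/dr\ge cH$ and $|d^kH/dr^k|\le CH/r^k$ for $k\le3$. In particular, $H(r/2)\le C_0H(r)$ for some $C_0$.

Regard $H$ as a function of $y$. For $M\le2$, $\nabla^2H\ge\nu^2H/r^2$. For $M=3$ and $r\le1$,

$$\nabla^2H=\frac1r\frac{d^2}{dr^2}\exp(-r^{1/3})\ge c\,r^{-8/3}.$$

For $M=4$, with $\omega=1/(1+8r)$,

$$\nabla^2H=-\omega\,(3-\omega-2\omega/\ell)\,H^2\in[-3H^2,\,-\omega H^2].\tag{9}$$

Fix a level $h$ and a small constant $a>0$. Use the step-size

$$\mu=a\,s(\min(r,1))$$

until the first time $T$ at which $H\ge h$, and use $\mu=0$ afterwards. Put $\tilde H=\min(H,C_0h)$. If $H(y)<h$, then for every vector $\Delta$,

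$$\tilde H(y+\Delta)\ge H+\nabla H^T\Delta+\tfrac12\Delta^T(\mathrm{Hess}\,H)\Delta-CH\|\Delta\|^3/r^3,$$

with the right side evaluated at $y$. For $\|\Delta\|\le r/2$ this is Taylor's theorem. For larger $\Delta$ the right side is negative once $C$ is large.

By (4), the increment $\Delta=-\mu eg$ satisfies

$$\mathrm E\Delta=-\mu Ry,\qquad \mathrm E\Delta\Delta^T=\mu^2(\sigma^2I+O(r^2)),\qquad \mathrm E\|\Delta\|^3\le C\mu^3(1+r)^3 .$$

The first-order term is at least $c\mu H$. For small $a$ it absorbs all terms of size $O(\mu^2H)$, which leaves

$$\mathrm E\tilde H(y')-H\ge c\mu H+\tfrac12\sigma^2\mu^2\nabla^2H-C\mu^3H/r^3.\tag{10}$$

For $r>1$ the last two terms are $O(a^2H)$, so the right side is nonnegative for small $a$. For $r\le1$ there are three cases.

- If $M\le2$, the second term is at least $ca^2H$, the third is $O(a^3H)$, and $H\ge1$.
- If $M=3$, the second term is at least $ca^2$ and the third is $O(a^3)$.
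- If $M=4$, then $\mu H=a$. The first term is $ca$, the second is $O(a^2)$ by (9), and the third is $O(a^3r\ell^2)=O(a^3)$.

For a small fixed $a$, the right side of (10) therefore exceeds a positive constant on $r\le1$.

By (7), the expected increment of $r^2$ is below a negative constant on $r>1$ and is bounded above on $r\le1$. Hence, for a small $\kappa>0$, the nonnegative function $C_0h-\tilde H+\kappa r^2$ has expected increment at most $-\gamma<0$ before time $T$. Neither $\kappa$ nor $\gamma$ depends on $h$. Summing the increments gives

$$\mathrm P(T>m)\le\frac{\mathrm E\min(T,m)}{m}\le\frac{C_0h+\kappa\|y(0)\|^2}{\gamma m}.$$

Take $h=\delta\gamma m/(2C_0)$. For large $m$ this probability is at most $\delta$, and $H(y)\ge h$ implies $\|x\|\le K\rho(m)$. ∎

A failed attempt can be followed by a shorter one. This turns a probability bound into a moment bound.

**Lemma 4.** *If $\rho$ is attainable, with one or two step-sizes, then for all large $n$ a steering rule of the same kind satisfies*

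$$\mathrm E\|x(n)\|^4\le C\rho(n)^4(1+\|x(0)\|^4)\quad\text{for every }x(0).$$

*Proof.* A stage of size $m$ applies the rule from the definition of attainability for $m$ steps. If then $\|x\|\le K\rho(m)$, adaptation stops for good. Otherwise the stage fails, and it ends with $m$ steps of size $\bar\mu$.

If the stage starts from the value $V$, it fails with probability at most $\delta+V/(\lambda^2B^4)$. By (5) and (6),

$$\mathrm E[V_{\rm end};\text{failure}]\le\exp(-2\lambda\bar\mu m)V+\tfrac43\big(\delta+V/(\lambda^2B^4)\big).$$

Put $\gamma=K_0^{-4}/2$. Since $V\ge1$, the parameters $\delta,B,j_0$ can be chosen so that this is at most $\gamma V$ for all $m\ge2^{j_0}$.

For $2^{J+2}\le n<2^{J+3}$, run stages of sizes $2^J,2^{J-1},\dots,2^{j_0}$ and then stop. They use at most $n$ samples. The stage of size $2^j$ is reached with probability at most $\gamma^{J-j}V(0)$. Thus

$$\mathrm E\|x(n)\|^4\le V(0)\Big[K^4\sum_{j=j_0}^J\gamma^{J-j}\rho(2^j)^4+\lambda^{-2}\gamma^{J-j_0+1}\Big].$$

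The bound $\rho(2^j)\le K_0^{J-j+3}\rho(n)$ makes the sum $O(\rho(n)^4)$. The same bound with $j=j_0$ controls the last term. ∎

Lemmas 3 and 4, together with (8), prove the upper bounds in Theorem 2.

### C. Design with Two Step-Sizes

The first tap can be placed very accurately. Its error then serves as a control input for the other taps.

**Lemma 5.** *Under the condition of Theorem 3, some $\rho(m)=o(m^{-1/2})$ is attainable with two step-sizes.*

*Proof.* Write $x=(\xi,z)$ with $\xi$ scalar. Fix $B$ and $\beta\in(0,1]$. All estimates below are uniform over $\|x(0)\|\le B$. Put

$$k=\lfloor m/(M+1)\rfloor,\qquad\Phi=(I-\beta A/k)^k,\qquad f=(I-\Phi)A^{-1}p .$$

The rank condition says that $A$ has distinct eigenvalues and that $p$ has a nonzero component along each eigenvector. As $k\to\infty$, $\Phi\to\exp(-\beta A)$. By the Vandermonde determinant, the vectors $f,\Phi f,\dots,\Phi^{M-2}f$ converge to a basis.

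First run (8) for $k$ steps, reaching $x=O_P(k^{-1/2})$. Let $z_0$ be the resulting $z$, and solve

$$\sum_{l=1}^{M-1}\Phi^{M-1-l}f\,\xi_l=\Phi^{M-1}z_0.\tag{11}$$

Then $\xi_l=O_P(k^{-1/2})$. For $l=1,\dots,M-1$, perform the following two operations. Each preserves $x=O_P(k^{-1/2})$.

*Setting the first tap.* Put $\mu_2=0$ and $\bar w=w_o-(\xi_l,z)$. If the system were $\bar w$, the first tap would be a one-tap LMS filter with weight error $\xi-\xi_l$. Apply to it the rule of Lemmas 3 and 4 with $\nu=1/2$, for $\lceil\sqrt k\rceil$ steps. Since $\chi=O_P(1/k)$, Lemma 2 gives $\xi=\xi_l+O_P(1/k)$ under the true system.

*Moving the other taps.* Put $\mu_1=0$ and $\mu_2=\beta/k$ for $k$ steps. Each increment of $z$ is $-(\beta/k)(Az+p\xi)$ plus a martingale difference with second moment at most $C\beta^2V/k^2$. So $z$ becomes $\Phi z-f\xi+\zeta$ for a noise vector $\zeta$. The starting value of $V$ is at most $2$ with probability tending to one. On that event, (5) gives $\mathrm E\|\zeta\|^2\le C\beta^2/k$, with $C$ independent of $\beta$.

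Finally, set the first tap once more with target $\xi=0$, and stop. For large $m$, fewer than $m$ samples have been used.

By (11), the final $x$ is $O_P(1/k)$ plus a sum of $M-1$ terms $\Phi^j\zeta$, and $\|\Phi\|\le1$. Chebyshev's inequality gives

$$\limsup_{m\to\infty}\ \sup_{\|x(0)\|\le B}\mathrm P\big(\sqrt m\,\|x(m)\|>\delta\big)\le C\beta^2/\delta^2 .$$

Since $\beta$ is arbitrary, there are integers $m_j$ with $m_{j+1}\ge2m_j$ and the following property. For $m\ge m_j$, some rule has $\mathrm P(\sqrt m\|x(m)\|>1/j)\le1/j$ whenever $\|x(0)\|\le j$. Take $m_1=1$, and put $\rho(m)=1/(j\sqrt m)$ for $m_j\le m<m_{j+1}$. ∎

### D. From Oracle Rules to Realizable Rules

To *steer toward* $\bar w$ means to apply the rule of Lemma 4 with $\bar w-w(i)$ in place of $x(i)$. This is realizable when $\bar w$ is computed from earlier samples.

**Lemma 6.** *If some $\rho(m)=o(m^{-1/2})$ is attainable, the conclusions of Theorem 1(a) hold with the same number of step-sizes.*

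*Proof.* For each fixed $\delta>0$, $n\rho(\lceil\delta n\rceil)^2\to0$. Hence there is a nondecreasing sequence $m(n)\to\infty$ with $m(n)=o(n)$ and $n\rho(m(n))^2\to0$.

By Lemmas 2 and 4, if $\chi\le1/4$, steering toward $\bar w$ for $m$ steps gives

$$\mathrm E\big[\|w_{\rm end}-\bar w\|^2\mid\text{past}\big]\le C\exp(m\chi)\rho(m)^2\big(1+\|w_{\rm start}-\bar w\|^2\big).\tag{12}$$

In the rest of this proof, constants may depend on $w_o$ and $w(0)$.

*Known final time.* Put $m=m(n)$. Keep the step-sizes at zero for $n-m$ samples, and then steer toward $\bar w=\hat w(n-m)$.

Let $\mathcal E$ be the event that $S(n-m)\succeq nR/2$ and $\chi\le1/4$. Given regressors satisfying the first condition, $\chi\le C(1+Z)/n$ for a chi-square variable $Z$ with $M$ degrees of freedom. Thus $\mathrm P(\mathcal E^c)\le C\exp(-cn)$ and $\mathrm E[\exp(m\chi);\mathcal E]=O(1)$.

By (12), $\mathcal E$ contributes $o(1/n)$ to $\mathrm E\|w(n)-\bar w\|^2$. By (5), steering multiplies the conditional mean of $V$ by at most $\exp(o(n))$. Since $\bar w$ has bounded moments, $\mathcal E^c$ contributes an exponentially small amount. Finally, (2) gives $n\,\mathrm E\|\bar w-\hat w(n)\|^2\to0$. Both mean-square claims follow.

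*Horizon-free rule.* Starting from a large $t_1$, put

$$m_k=m(t_k),\qquad L_k=\lceil\sqrt{t_km_k}\,\rceil,\qquad t_{k+1}=t_k+L_k .$$

Then $m_k/L_k\to0$ and $L_k/t_k\to0$. Place a window of $2m_k$ samples uniformly at random inside $[t_k,t_{k+1})$. Use the step-size $\bar\mu$ in its first half, and steer toward $\hat w(t_k)$ in its second half. Outside the windows the step-sizes are zero.

Let $V_k$ be the value of $V$ at the middle of window $k$. By (5) and (6),

$$\mathrm EV_{k+1}\le\exp(-2\lambda\bar\mu m_k)\,\mathrm EV_k+4/3,$$

so $\mathrm EV_k$ is bounded. Since $\chi=O_P(1/t_k)$, (12) shows that window $k$ ends within $o_P(t_k^{-1/2})$ of $\hat w(t_k)$.

A given time $n\in[t_k,t_{k+1})$ lies in the window with probability $O(m_k/L_k)\to0$. Otherwise $w(n)$ is the output of window $k$ or window $k-1$. By (2), both targets are within $o_P(n^{-1/2})$ of $\hat w(n)$. The rule is therefore efficient. ∎

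*Proof of Theorem 1(a).* For $M\le4$, combine Lemmas 3 and 6, taking $\nu=1$ if $M\le2$.

For white input, use the classical choice $\mu(i)=1/(\lambda(i+i_0))$ with large $i_0$. Multiplying the recursion for $x$ by $i+i_0$ and summing gives

$$(n+i_0-1)x(n)=(i_0-1)x(0)-\sum_{i<n}\Big(\frac{u^T(i)u(i)}{\lambda}-I\Big)x(i)-\frac1\lambda\sum_{i<n}u^T(i)v(i).$$

By (7), $\mathrm E\|x(i)\|^2\to0$. The first sum is thus a martingale with second moment $o(n)$. Comparison with (2) proves the claims. ∎

*Proof of Theorem 3.* Combine Lemmas 5 and 6. The rank condition fails only on the zero set of a polynomial in the entries of $R$. This polynomial is nonzero when $A$ is diagonal with distinct entries and $p$ has no zero entry. Its zero set therefore has measure zero. ∎

### E. Lower Bounds for Oracle Rules

The step-size is now an arbitrary real function of the past, $w_o$ and $e$. Write $g=\|g\|\theta$, and let $\langle\cdot\rangle$ denote the uniform average over unit vectors $\theta$. Let $\mathrm E_0$ refer to the law under which $g\sim\mathcal N(0,I)$ and $e\sim\mathcal N(0,\sigma^2)$ are independent.

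**Lemma 7.** *There is $r_*\in(0,1]$ with the following property. If $\|y\|\le r_*$, there is a function $\Lambda\ge0$ of $(\|g\|,e)$ with $\mathrm E_0\Lambda^2\le C\|y\|^2$ such that*

$$\mathrm EX\le\mathrm E_0\big[\langle X\rangle+\Lambda\langle|X|\rangle\big]\tag{13}$$

*for every function $X$ of $(\theta,\|g\|,e)$ with $\langle|X|\rangle$ bounded.*

*Proof.* By (4), the true law of $(g,e)$ has density

$$L=\exp\big((2e\,g^TRy-(g^TRy)^2)/(2\sigma^2)\big)$$

relative to the reference law. Put $W=C(e^2+\|g\|^2)$. Then $|L-1|\le\Lambda:=\|y\|W\exp(r_*W)$, which has the required second moment when $r_*$ is small. Now write $\mathrm EX=\mathrm E_0X+\mathrm E_0[(L-1)X]$. Under the reference law, $\theta$ is uniform and independent of $(\|g\|,e)$. ∎

States far from the origin are handled geometrically. For a fixed $z\ne0$, let $\varphi$ be the angle between $g$ and $z$. Then

$$\inf_{t\in\mathbb R}\|z-tg\|=\|z\|\sin\varphi .\tag{14}$$

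The density of $\varphi$ is proportional to $(\sin\varphi)^{M-2}$. Hence $\mathrm E(\sin\varphi)^{-1}<\infty$ for $M\ge3$, and $\mathrm E(\sin\varphi)^{-2}<\infty$ for $M\ge4$.

*Proof of the lower bounds in Theorem 2.* For $M=3$, $M=4$ and $M\ge5$ respectively, put

$$F=\frac1r,\quad \frac1{r^2\ell(r)},\quad \frac1{r^2},\qquad\qquad \delta(r)=0,\quad \frac1{\ell(r)},\quad 1 .$$

Each $F$ is superharmonic on $\mathbb R^M$, using (9) when $M=4$. Its mean over a sphere therefore does not increase with the radius of the sphere.

Let $0<r\le r_*$. On the ball of radius $r/2$ about $y$, $\nabla^2F\le-c\,\delta(r)F(y)/r^2$ and $\|\nabla F\|\le CF(y)/r$. For $t\le r/2$, the derivative of the spherical mean at radius $t$ is $t/M$ times the mean of $\nabla^2F$ over the enclosed ball. With $\tau=\min(1,|t|/r)$, it follows that for all real $t$,

$$\langle F(y-t\theta)-F(y)\rangle\le-c\,\delta(r)\tau^2F(y),\qquad\langle|F(y-t\theta)-F(y)|\rangle\le C\tau F(y).$$

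The actual step has $t=\mu e\|g\|$, which does not depend on $\theta$ once $e$ is fixed. Lemma 7 gives

$$\mathrm EF(y')-F(y)\le F(y)\,\mathrm E_0[-c\,\delta(r)\tau^2+C\Lambda\tau].$$

For $M=3$ this is at most $CFr$. For $M\ge4$, maximizing over $\tau$ bounds it by $CFr^2/\delta(r)$. In every case it is at most a constant. For $r>r_*$, (14) gives $\mathrm EF(y')\le C$ directly.

Thus $\mathrm EF(y(n))\le F(y(0))+Cn$ for every oracle rule. By Markov's inequality, $F(y(n))\le2F(y(0))+2Cn$ with probability at least $1/2$. For large $n$, this forces $\|y(n)\|^2$ to be at least $c/n^2$, $c/(n\log n)$ or $c/n$, respectively. ∎

### F. Analysis for Five or More Taps

Throughout this subsection, $M\ge5$ and the input is colored. Each sample moves both the LMS estimate and the RLS estimate, and no scalar step-size cancels the two movements. For $\eta>0$, put

$$q=\|Y\|^2+\eta,\qquad F(Y)=1/q .$$

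This function is superharmonic and satisfies

$$\|\nabla\log F\|\le\eta^{-1/2}.\tag{15}$$

**Lemma 8.** *There are $b_0,c,C>0$, depending only on $R$, with the following property. Let $t\in\mathbb R$, $|b|\le b_0\sqrt\eta$ and $\tau=\min(1,|t|/\sqrt q)$. Put*

$$U(\theta)=qF(Y-t\theta+bR^{-1}\theta)-1.$$

*Then*

$$\langle U\rangle\le-c\tau^2-\frac{cb^2}{q}+\frac{Cb^2\|Y\|^2}{q^2},\qquad\langle|U|\rangle\le C\Big(\tau+\frac{|b|}{\sqrt\eta}\Big).$$

*Proof.* Let $Q=tI-bR^{-1}$. Since $I$ and $R^{-1}$ are linearly independent, $\mathrm{Tr}\,Q^2\ge c(t^2+b^2)$. Since $M\ge5$,

$$4\|Q\|^2-0.9\,\mathrm{Tr}\,Q^2\le-t^2/2+C|tb|+Cb^2\le Cb^2 .$$

Together with $\|Y\|^2\le q$, this gives

$$-\mathrm{Tr}\,Q^2+4\|QY\|^2/q\le-0.1\,\mathrm{Tr}\,Q^2+Cb^2\|Y\|^2/q.\tag{16}$$

Suppose first that $|t|\le\delta\sqrt q$ for a small constant $\delta$. Taylor expansion gives $|U|\le C\|Q\|/\sqrt q$ and

$$\langle U\rangle=\frac{-\mathrm{Tr}\,Q^2+4\|QY\|^2/q}{Mq}+O\big(\|Q\|^3q^{-3/2}\big).$$

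The remainder is at most $C(\delta+b_0)(t^2+b^2)/q$. For small $\delta$ and $b_0$, the negative term in (16) absorbs it. Both claims follow.

Suppose next that $|t|>\delta\sqrt q$. The first case with $b=0$, together with superharmonicity, gives $q\langle F(Y-t\theta)\rangle\le1-c\delta^2$. By (15), restoring $b$ multiplies this by at most $\exp(Cb_0)$. After decreasing $b_0$, we get $\langle U\rangle\le-c\delta^2/2$ and $\langle|U|\rangle\le2$. The claims follow because $\delta\le\tau\le1$ and $b^2/q\le b_0^2$. ∎

*Proof of Theorem 1(b).* For a final time $n$, define

$$N(i)=n^{-1/2}R^{-1}\sum_{j<i}g(j)v(j),\qquad Y(i)=\sqrt n\,y(i)+N(i).$$

Then $\mathrm E\|N(i)\|^2\le C$ for $i\le n$. By (2),

$$\sqrt n\,(\hat w(n)-w(n))=R^{1/2}Y(n)+o_P(1).\tag{17}$$

Fix $\varepsilon\in(0,1]$. The main step is the inequality

$$n\,\mathrm E[F(Y')-F(Y)]\le-\frac{c_1}{q^2}+\frac{C_1\|Y\|^2}{q^3}+C(1+\|N\|^2)(1+\eta^{-3/2}).\tag{18}$$

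It holds for all $n\ge n_0(\varepsilon)$, all $\eta\ge\varepsilon$, all states and all rules. Its constants depend only on $R$ and $\sigma^2$.

*Proof of (18) when $\|y\|\le r_*$.* Substituting $v=e-g^TRy$ gives

$$Y'=Y-t\theta+bR^{-1}\theta+\psi,$$

where

$$t=\sqrt n\,\mu e\|g\|,\qquad b=\frac{e\|g\|}{\sqrt n},\qquad\|\psi\|\le\bar\psi:=\frac{C\|g\|^2\|y\|}{\sqrt n}.$$

Let $\mathcal G=\{\|g\|\le\log n,\ |e|\le\log n\}$. Its complement has probability $o(1/n)$ uniformly, and $F\le1/\varepsilon$. So the complement contributes at most $1$ to (18) for large $n$.

On $\mathcal G$, for large $n$, $|b|\le b_0\sqrt\eta$ and $\bar\psi\le\sqrt\eta$. By (15), the term $\psi$ changes $F$ by a relative amount of at most $2\bar\psi/\sqrt\eta$. Lemmas 7 and 8 therefore bound $q\,\mathrm E[F(Y')-F(Y);\mathcal G]$ by

$$\mathrm E_0\Big[-c\tau^2+C\Lambda\tau-\frac{cb^2}q+\frac{Cb^2\|Y\|^2}{q^2}+\frac{C(\Lambda|b|+(1+\Lambda)\bar\psi)}{\sqrt\eta}\,;\ \mathcal G\Big].$$

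The first two terms sum to at most $C\Lambda^2$, whose mean is at most $C\|y\|^2$. For large $n$, $n\,\mathrm E_0[b^2;\mathcal G]$ lies between $M\sigma^2/2$ and $M\sigma^2$. By the Cauchy–Schwarz inequality, the last term has mean at most $C\|y\|/\sqrt{n\eta}$.

After multiplication by $n/q$, this yields the first two terms of (18) and the remainder

$$\frac Cq\Big(n\|y\|^2+\frac{\sqrt n\|y\|}{\sqrt\eta}\Big)\le C\Big(1+\frac{1+\|N\|^2}{\eta}+\frac{\|N\|}{\eta^{3/2}}\Big).$$

Here $\sqrt n\|y\|\le\sqrt q+\|N\|$ was used. This proves (18) in the first case.

*Proof of (18) when $\|y\|>r_*$.* If $\|N\|>r_*\sqrt n/2$, then $nF(Y')\le n/\eta\le C\|N\|^2/\eta$.

Otherwise $\|Y\|\ge r_*\sqrt n/2$. Except with probability $o(1/n)$, $\|N'-N\|\le\sqrt\varepsilon$. Then (14) and (15) give $F(Y')\le3/(\|Y\|\sin\varphi)^2$. Hence $n\,\mathrm EF(Y')\le C$ for large $n$.

In both subcases, $-nF(Y)\le-c_1/q^2$ once $n\varepsilon\ge c_1$. This completes the proof of (18).

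*A time-dependent test function.* Put

$$\Gamma=\max(1,2C_1),\qquad\alpha=\min(1/4,\,c_1/\Gamma),\qquad\eta_i=\varepsilon+\Gamma(n-i)/n,$$

and let $h(\eta,Y)=\eta^{1-\alpha}/q$. Then

$$\frac{\partial h}{\partial\eta}=\frac{\eta^{1-\alpha}}{q^2}\Big((1-\alpha)\frac{\|Y\|^2}{\eta}-\alpha\Big).$$

For fixed $\varepsilon$, the second derivative in $\eta$ is bounded on $\eta\ge\varepsilon$, uniformly in $Y$. Replacing $\eta_i$ by $\eta_{i+1}$ thus changes $h$ by $-(\Gamma/n)\,\partial h/\partial\eta+O(n^{-2})$, with the derivative taken at $\eta=\eta_{i+1}$.

Combine this change with (18) at $\eta=\eta_{i+1}$. The leading terms add up to

$$\frac{\eta^{1-\alpha}}{nq^2}\Big(-c_1+\Gamma\alpha+\frac{C_1\|Y\|^2}{q}-\Gamma(1-\alpha)\frac{\|Y\|^2}{\eta}\Big)\le0 .$$

Also $\eta^{1-\alpha}(1+\eta^{-3/2})\le C\eta^{-3/4}$ for $\eta\le\Gamma+1$. Summing over time gives

$$\mathrm E\,h(\varepsilon,Y(n))\le\Gamma^{-\alpha}+\frac Cn\sum_{i=1}^n\eta_i^{-3/4}+o(1).$$

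As $n\to\infty$, the average of the $\eta_i^{-3/4}$ tends to $\int_0^1(\varepsilon+\Gamma t)^{-3/4}dt\le4$. On the event $\|Y(n)\|^2\le\varepsilon$, we have $h\ge\varepsilon^{-\alpha}/2$. Hence

$$\limsup_{n\to\infty}\mathrm P(\|Y(n)\|^2\le\varepsilon)\le C\varepsilon^\alpha .$$

With (17), this proves (3) for small $\varepsilon$. Enlarging $C$ covers all $\varepsilon>0$.

*The averaged EMSE.* If $w_o\sim\mathcal N(0,I)$, then $\hat w(n)$ is the conditional mean of $w_o$ given the data. For a realizable rule, orthogonality gives

$$\mathrm{EMSE}(n)=\mathrm E\|w_o-\hat w(n)\|_R^2+\mathrm E\|\hat w(n)-w(n)\|_R^2 .$$

Choose $\varepsilon$ so that the right side of (3) equals $1/2$. Apply (2) and (3) for each $w_o$, and then Fatou's lemma. This gives $\liminf_n n\,\mathrm{EMSE}(n)\ge M\sigma^2+\lambda\varepsilon/2$. ∎

## IV. Results and Discussion

Table II collects the results for real data.

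**Table II.** Limits of VSS LMS in the model of Section II.

| Length | Least oracle MSD | Efficient with one step-size | Efficient with two step-sizes |
|---|---|---|---|
| $M\le2$ | faster than every power of $1/n$ | every $R$ | every $R$ ($M=2$) |
| $M=3$ | order $n^{-2}$ | every $R$ | every $R$ |
| $M=4$ | order $1/(n\log n)$ | every $R$ | every $R$ |
| $M\ge5$ | order $1/n$ | only white $R$ | almost every $R$ |

A heuristic explains the number four. With a fixed step-size $\mu$, the estimate wanders in a cloud of radius about $\sqrt\mu$ that renews itself every $1/\mu$ samples. For $M\ge3$, each renewal passes within a distance $r\ll\sqrt\mu$ of the center with probability about $(r/\sqrt\mu)^{M-2}$. The waiting time is therefore about $r^{-2}(\mu/r^2)^{(M-4)/2}$. Estimation to accuracy $r$ needs about $r^{-2}$ samples. Waiting is thus faster than estimation below four taps and slower above. At four taps, Lemma 3 gains a logarithmic factor, which is enough for efficiency.

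The results also mark the range of the analysis in [1]. Let $P_i$ be the MSD that it predicts, and put $a_i=|\mathrm E\mu(i)|$. Since $\mathrm E\mu^2(i)\ge a_i^2$, its recursion implies

$$P_{i+1}\ge\max(0,1-a_i\lambda_{\max})^2P_i+a_i^2\sigma^2\,\mathrm{Tr}R\ge\Big(\frac1{P_i}+\frac{\lambda_{\max}^2}{\sigma^2\,\mathrm{Tr}R}\Big)^{-1},$$

where $\lambda_{\max}$ is the largest eigenvalue of $R$. It therefore predicts an MSD of at least $c/n$ for every rule. Theorem 2 confirms this order for $M\ge5$ without assuming an independent step-size. For $M\le4$ the prediction fails for some rules, because an oracle rule for one particular $w_o$ is a realizable rule with that vector built in. This does not conflict with the simulations of the five strategies in [1].

The model in [1] uses circular complex regressors. With circular Gaussian noise and real step-sizes, the proofs of Theorems 1 and 2 apply on $\mathbb C^M=\mathbb R^{2M}$ after three changes.

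1. In Lemma 2, the factor $\exp(m\chi)$ becomes $\exp(2m\chi)$.
2. In Lemma 3, the covariance $\sigma^2I$ becomes $\sigma^2I/2$.
3. In Sections III-E and III-F, take $\theta=eg/(|e|\|g\|)$ and use $|e|$ in $t$ and $b$. The density becomes $L=\exp((|e|^2-|e-g^*Ry|^2)/\sigma^2)$, which obeys the same bound.

The cases are then determined by $2M$. For colored complex input, efficiency is possible exactly when $M\le2$.

The scope of the theorems is limited in several ways. The regressors are independent over time, so tapped delay lines are not covered. Rules that inspect the current regressor, such as normalized LMS, lie outside the class considered. The efficient rules for colored input compute a least-squares target, so they establish what (1) can achieve and do not reduce the cost of RLS. Their horizon-free version is randomized and is proved efficient in probability only.

## V. Conclusion

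For independent real Gaussian data, a step-size driven by the past and the current error can make LMS asymptotically equivalent to RLS exactly when the input is white or the filter has at most four taps. The same length is the largest at which an oracle step-size beats the $1/n$ law. For longer filters with colored input, no rule in this class is efficient, but a second step-size on a single tap restores efficiency for almost every input covariance.

## References

[1] M. O. Bin Saeed, "A unified analysis approach for LMS-based variable step-size algorithms," arXiv:1501.02487, 2015.

[2] R. H. Kwong and E. W. Johnston, "A variable step size LMS algorithm," *IEEE Trans. Signal Process.*, vol. 40, 1992.

[3] T. Aboulnasr and K. Mayyas, "A robust variable step-size LMS-type algorithm: Analysis and simulations," *IEEE Trans. Signal Process.*, vol. 45, 1997.

[4] H.-C. Shin, A. H. Sayed and W.-J. Song, "Variable step-size NLMS and affine projection algorithms," *IEEE Signal Process. Lett.*, vol. 11, 2004.

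[5] R. W. Harris, D. M. Chabries and F. A. Bishop, "A variable step (VS) adaptive filter algorithm," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 34, 1986.

[6] J. Sacks, "Asymptotic distribution of stochastic approximation procedures," *Ann. Math. Statist.*, vol. 29, 1958.

[7] T. L. Lai and H. Robbins, "Adaptive design and stochastic approximation," *Ann. Statist.*, vol. 7, 1979.

[8] C. Z. Wei, "Multivariate adaptive stochastic approximation," *Ann. Statist.*, vol. 15, 1987.

[9] B. T. Polyak and A. B. Juditsky, "Acceleration of stochastic approximation by averaging," *SIAM J. Control Optim.*, vol. 30, 1992.

[10] R. Ge, S. M. Kakade, R. Kidambi and P. Netrapalli, "The step decay schedule: A near optimal, geometrically decaying learning rate procedure for least squares," *NeurIPS*, 2019, arXiv:1904.12838.

[11] R. Pan, H. Ye and T. Zhang, "Eigencurve: Optimal learning rate schedule for SGD on quadratic objectives with skewed Hessian spectrums," *ICLR*, 2022, arXiv:2110.14109.

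[12] E. Collins-Woodfin, I. Seroussi, B. García Malaxechebarría, A. W. Mackenzie, E. Paquette and C. Paquette, "The high line: Exact risk and learning rate curves of stochastic adaptive learning rate algorithms," arXiv:2405.19585, 2024.

[13] J. Lamperti, "Criteria for the recurrence or transience of stochastic process. I," *J. Math. Anal. Appl.*, vol. 1, 1960.

[14] Y. Peres, S. Popov and P. Sousi, "Self-interacting random walks," arXiv:1203.3459, 2012.

[15] S. N. Armstrong and O. Zeitouni, "Local asymptotics for controlled martingales," *Ann. Appl. Probab.*, vol. 26, pp. 1467–1494, 2016.

[16] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge University Press, 1998, ch. 6.

[17] R. E. Kalman, "On the general theory of control systems," *Proc. First IFAC Congress*, 1960.
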